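# Measuring discrimination with monotone likelihood ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that confusion matrices bound the difference between the risk thresholds applied to two groups, even when the risk scores are never observed. Suppose the groups' risk distributions have a monotone likelihood ratio and some log-concave distribution lies between them, as happens if either is log-concave. We determine explicitly, up to boundary cases, which threshold gaps are compatible with given disparities in the two predictive values and in the ratio of false negatives to false positives. The bounds are two-sided and shrink to zero with the disparities, and neither assumption suffices alone. When outcomes are observed only after positive decisions, we give a test for unequal thresholds that is strictly more powerful than the robust outcome test of Gaebler and Goel, and we show that it cannot be improved except at ties. Under log-concavity, we also find the sharp lower bound on the gap whenever this test rejects.

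## 1 Introduction

The dispute over the COMPAS recidivism score was largely about how to read two confusion matrices. ProPublica pointed to unequal error rates for Black and White defendants (Angwin et al., 2016), and the developer pointed to similar predictive values (Dieterich et al., 2016). Chouldechova (2017) and Kleinberg et al. (2017) showed that such criteria conflict when outcome rates differ, and recent work describes the trade-offs in more detail (Elzayn & Goldin, 2026; Benger & Ligett, 2026). None of these comparisons says whether the groups are held to the same standard, meaning that the marginal member of each has the same risk (Becker, 1957). The obstacle is infra-marginality: a confusion matrix averages over people who may be far from the margin (Ayres, 2002; Corbett-Davies et al., 2023).

Existing estimates of the gap between thresholds need more data or a parametric model. Arnold et al. (2018) use quasi-randomly assigned judges, and Bhattacharya et al. (2017) obtain bounds from individual covariates. The threshold test fits parametric risk distributions to aggregate counts (Simoiu et al., 2017; Pierson et al., 2018; Yuan & Ye, 2026).

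The two papers closest to this one assume only that the risk distributions satisfy the monotone likelihood ratio property (MLRP). Gaebler & Goel (2025) prove that a group with a higher decision rate and a lower success rate must then face a lower threshold. This *robust outcome test* gives the sign of the gap in some cases, but never its size. Camp (2025) shows that a common threshold forces disparities in the usual fairness metrics, and concludes that they have little or no ability to quantify unfairness when risk distributions differ.

We show that, under one further shape condition, they do quantify it. Let $P$ be the group with the higher outcome rate and $Q$ the other, and let $\Delta$ be the threshold of $P$ minus that of $Q$, in log-odds. Define three disparities:

$$a=\log\frac{FN_P/TN_P}{FN_Q/TN_Q},\qquad b=\log\frac{TP_P/FP_P}{TP_Q/FP_Q},\qquad c=\log\frac{FN_P/FP_P}{FN_Q/FP_Q}.$$

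The first two compare predictive values. The third measures departure from *treatment equality* (Berk et al., 2021). Raising the threshold of $P$ increases all three, while infra-marginality pushes $a$ and $b$ up and $c$ down. Theorem 1 uses this opposition to determine the possible values of $\Delta$ for every $(a,b,c)$. In particular:

- $\Delta\ge\min(c,0)$ always,
- $\Delta\le 2\max(a,b)$ if $a$ and $b$ are both positive, and
- $\Delta\le\min(a,b)$ otherwise.

Confusion matrices can therefore establish that a double standard is large, and they can certify that it is small.

Theorem 2 treats the setting of Gaebler and Goel, where false negatives cannot be told apart from true negatives. It shows that:

- under the MLRP alone, a group faces the lower threshold if its share of the false positives exceeds both its share of the true positives and its share of the negative decisions,
- apart from ties, no other pattern in the data implies unequal thresholds, and
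- under log-concavity, the infimum of the gaps consistent with such data is positive and solves an explicit problem in three real variables.

## 2 Main Results

An individual's risk is the probability of a positive outcome given their group and the decision maker's score. We write $x$ for its log-odds and assume that $x$ has a density in each group. A member of group $G$ receives a positive decision when $x\ge\tau_G$. This covers any cutoff on a score in which risk is strictly increasing, whether or not the score is calibrated. All observed cells of the confusion matrices are assumed positive.

**Definition 1.** A *profile* is a function $f\ge0$ with $0<\int(1+e^x)f<\infty$. The profile of a group is its density of $x$ divided by $1+e^x$. The confusion matrix at threshold $\tau$ is

$$TN_f(\tau)=\int_{x<\tau}f,\quad FN_f(\tau)=\int_{x<\tau}e^xf,\quad FP_f(\tau)=\int_{x\ge\tau}f,\quad TP_f(\tau)=\int_{x\ge\tau}e^xf.$$

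We write $PN_f=TN_f+FN_f$ and

$$u_f=\log\frac{FN_f}{TN_f},\qquad v_f=\log\frac{TP_f}{FP_f},\qquad w_f=\log\frac{FN_f}{FP_f}.$$

If $P$ and $Q$ have profiles $p$ and $q$, then $\Delta=\tau_P-\tau_Q$ and

$$a=u_p(\tau_P)-u_q(\tau_Q),\qquad b=v_p(\tau_P)-v_q(\tau_Q),\qquad c=w_p(\tau_P)-w_q(\tau_Q).$$

The functions $u,v,w$ do not change when $f$ is rescaled, so we normalize profiles only when necessary. Since $e^u$ and $e^v$ are averages of $e^x$ below and above $\tau$, we have $u<\tau<v$. Both increase with $\tau$, strictly where $f>0$.

**Definition 2.** We write $p\succeq q$ if $p(x_0)q(x_1)\le p(x_1)q(x_0)$ whenever $x_0<x_1$. This is the MLRP for the risk distributions. The pair $(p,q)$ is *regular* if $p\succeq f\succeq q$ for some log-concave profile $f$, with $p,f,q$ everywhere positive.

A positive pair with $p\succeq q$ is regular if either member is log-concave. Beta and logit-normal risk distributions have log-concave profiles, as do the equal-variance discriminant distributions of Pierson et al. (2018). Regularity also allows both groups to be multimodal. It is closely related to the shifted likelihood ratio order (Shaked & Shanthikumar, 2007, Section 1.C). The dominating group is the one with the higher outcome rate (Camp, 2025, Lemma 1).

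The first lemma records the direction of infra-marginality. Its first two inequalities are Lemma 6 of Camp (2025).

**Lemma 1.** *If $p\succeq q$, then at every threshold where the terms are defined,*

$$u_p\ge u_q,\qquad v_p\ge v_q,\qquad w_p\le w_q,\qquad PN_p\,FP_q\le PN_q\,FP_p.$$

*Proof.* Let $D=p(x_1)q(x_0)-p(x_0)q(x_1)$, which is nonnegative for $x_0<x_1$. For the first two inequalities, integrate $(e^{x_1}-e^{x_0})D$ over $x_0<x_1<\tau$ and over $\tau\le x_0<x_1$. For the last two, integrate $e^{x_0}D$ and $(1+e^{x_0})D$ over $x_0<\tau\le x_1$. □

We will use a standard comparison between log-concave functions and exponentials (see Karlin et al., 1961, for this technique).

**Lemma 2.** *Let $f$ be log-concave, and suppose $g=Ce^{-\theta x}$, with $C>0$, satisfies $\int_J(f-g)=\int_Je^x(f-g)=0$ on a nondegenerate interval $J$. Then there are $x_1<x_2$ in $J$ such that $f\ge g$ on $(x_1,x_2)$ and $f\le g$ outside $[x_1,x_2]$. Moreover, $f/g$ is nondecreasing below $x_1$ and nonincreasing above $x_2$.*

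*Proof.* The function $\log(f/g)$ is concave. If $f=g$ almost everywhere on $J$, any two interior points of $J$ will do. Otherwise $f-g$ takes both signs on $J$. It cannot change sign at only one point $x_0$, since $\int_J(e^x-e^{x_0})(f-g)=0$. So both endpoints of the interval $\{f>g\}$ are interior to $J$. Take these as $x_1,x_2$. Monotonicity follows from concavity. □

We next study how a single confusion matrix responds to its threshold. For a profile $f$ and thresholds $s<t$, write

$$d=t-s,\qquad \alpha=u_f(t)-u_f(s),\qquad \beta=v_f(t)-v_f(s),\qquad \gamma=w_f(t)-w_f(s).$$

With $m_0=\int_s^tf$ and $m_1=\int_s^te^xf$, we have

$$e^\alpha=\frac{1+m_1/FN_f(s)}{1+m_0/TN_f(s)},\qquad e^\beta=\frac{1+m_0/FP_f(t)}{1+m_1/TP_f(t)}.\tag{i}$$

The *reflection* $f(x)\mapsto e^{-x}f(-x)$, with thresholds $-t<-s$, exchanges the two outcomes. It preserves log-concavity, swaps $\alpha$ and $\beta$, and fixes $\gamma$.

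**Lemma 3.** *If $f$ is log-concave, each of the following holds whenever its terms are defined:*

$$\alpha\le d,\qquad\beta\le d,\qquad\gamma\ge d,\qquad\gamma\ge\alpha+\beta.$$

*Proof.* Log-concavity gives $f(\cdot-d)\succeq f$. At threshold $t$, the values of $u,v,w$ for $f(\cdot-d)$ are $u_f(s)+d$, $v_f(s)+d$ and $w_f(s)+d$. Lemma 1 now gives the first three inequalities. The last holds because $w-u-v=\log(TN/TP)$ is nondecreasing. □

The first two inequalities are versions of a familiar fact about truncated means of log-concave distributions (Bagnoli & Bergstrom, 2005). To certify that a gap is small, we need a bound in the other direction. Either predictive value may be almost insensitive to the threshold, but they cannot both be.

**Definition 3.** Let $\psi(x)=\log\frac{e^x-1}{x}$, with $\psi(0)=0$, and let

$$\Psi(d,y)=\psi(d-y)-\psi(-y).$$

For $a,b\ge0$, let $U(a,b)$ be the solution $d\ge0$ of $\Psi(d,\min(a,b))=\max(a,b)$.

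The function $\psi$ is strictly increasing and convex, and $\psi(x)-\psi(-x)=x$. Thus $\Psi$ increases in $d$, decreases in $y$, and satisfies $\Psi(2y,y)=y$. It follows that $U$ is well defined and nondecreasing in both arguments, and that $U(a,b)\le2\max(a,b)$, with equality when $a=b$.

**Lemma 4.** *If $f$ is positive and log-concave, then $d\le U(\alpha,\beta)$.*

*Proof.* The average of $e^x$ over an interval $[y,y+h]$ with weight $e^{-\theta x}$ is $e^{y+k(h)}$, where

$$k(h)=\psi((1-\theta)h)-\psi(-\theta h).$$

As $\theta$ varies, $k(d)$ takes every value in $(0,d)$. We can therefore choose $g=Ce^{-\theta x}$ with the same $m_0$ and $m_1$ as $f$. Reflection replaces $\theta$ by $1-\theta$, so we may assume $\theta\ge1/2$.

The function $\chi(x)=x^2\psi''(x)=1-(x/2)^2/\sinh^2(x/2)$ is even and increases with $|x|$. Hence

$$h^2k''(h)=\chi((1-\theta)h)-\chi(\theta h)\le0.$$

So $k$ is concave. It has $k(0)=0$ and limiting slope $\max(1-\theta,0)$. Put $\alpha_0=d\max(1-\theta,0)$ and $\beta_0=d-k(d)$. Then for all $h\ge0$,

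$$k(h+d)-k(h)\ge\alpha_0,\qquad d-k(h+d)+k(h)\ge\beta_0.\tag{ii}$$

We claim that $\alpha\ge\alpha_0$. By (i), this says that the point $(TN_f(s),FN_f(s))$ lies in

$$\mathcal C=\left\{(n_0,n_1)\in[0,\infty)^2:\ n_1\le\frac{m_1n_0}{(e^{\alpha_0}-1)n_0+e^{\alpha_0}m_0}\right\}.$$

This set is closed and convex, and it contains the origin. The first inequality in (ii) says that it contains $\int_{s-h}^s(1,e^x)g$ for every $h$. By Lemma 2, $f/g$ is nondecreasing and at most $1$ below $s$. Writing $f=\int_0^1g\,\mathbf 1\{f/g>\xi\}\,d\xi$ there expresses $(TN_f(s),FN_f(s))$ as an average of these points, which proves the claim.

The same argument above $t$ gives $\beta\ge\beta_0$. It uses the second inequality in (ii) and the closed convex set of pairs $(FP,TP)$ with

$$FP\le \frac{m_0\,TP}{(e^{\beta_0}-1)TP+e^{\beta_0}m_1}.$$

Finally,

$$\beta_0=\Psi(d,(1-\theta)d)\ge\Psi(d,\alpha_0)\ge d/2\ge\alpha_0.$$

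Therefore $d=U(\alpha_0,\Psi(d,\alpha_0))\le U(\alpha,\beta)$. □

The two predictive values also cannot both move as fast as Lemma 3 permits.

**Definition 4.** For real $y,z$, let

$$L(y,z)=\min\{\ell+r:\ \ell,r\ge0,\ \ \ell+\log(1+r)\ge y,\ \ r+\log(1+\ell)\ge z\}.$$

The function $L$ is nondecreasing in both arguments, and $L(y,z)\ge\max(y,z,0)$.

**Lemma 5.** *If $f$ is positive and log-concave, then $d\ge L(\alpha,\beta)$.*

*Proof.* We replace $f$ by a two-sided exponential without decreasing $\alpha$ or $\beta$, and then compute.

First replace $f$ below $s$ by $f(s)e^{\sigma(x-s)}$, where $\sigma=f(s)/TN_f(s)$. This leaves $TN(s)$ unchanged. It preserves log-concavity, because if $\log f$ has right slope $\sigma_0>0$ at $s$, then $TN_f(s)\le f(s)/\sigma_0$. The old tail is at least the new one on an interval ending at $s$ and is smaller to the left of that interval, so $FN(s)$ does not increase. By (i), $\alpha$ does not decrease and $\beta$ is unchanged. After the reflected operation above $t$, the function $\log f$ has slope $\sigma>0$ below $s$ and slope $-1-\sigma'$ above $t$, for some $\sigma'>0$.

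For $m\in[s,t]$, let $g_m$ be a continuous profile whose logarithm has slope $\sigma$ below $m$ and $-1-\sigma'$ above $m$. It has the same $u(s)$ and $v(t)$ as $f$. Since $g_t\succeq f\succeq g_s$, Lemma 1 and continuity give an $m$ with $u_{g_m}(t)=u_f(t)$. We show that $v_{g_m}(s)\le v_f(s)$ for this $m$.

Put $\mu=e^{u_f(t)}$ and $\nu=e^{v_f(s)}$. These lie on either side of the overall average of $e^x$, so $\mu<\nu$. Define

$$K(x)=\int_{-\infty}^x(\mu-e^y)f(y)\,dy,\qquad H(x)=\int_x^\infty(e^y-\nu)f(y)\,dy.$$

Both are positive on $(s,t)$, and $K(t)=H(s)=0$. The derivative of $H/K$ has the sign of

$$W(x)=(\nu-e^x)K(x)+(e^x-\mu)H(x).$$

If $e^x\le\nu$, replacing $K(x)$ by $K(x)-K(s)$ gives

$$W(x)\ge(\nu-\mu)\int_s^x(e^x-e^y)f(y)\,dy\ge0.$$

If $e^x>\nu$, replacing $H(x)$ by $H(x)-H(t)$ gives

$$W(x)\ge(\nu-\mu)\int_x^t(e^y-e^x)f(y)\,dy\ge0.$$

So $H/K$ is nondecreasing on $[s,t)$.

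The ratio $\varphi=g_m/f$ is constant on each side of $[s,t]$, nondecreasing on $[s,m]$, and nonincreasing on $[m,t]$. Integrating by parts, the equality $u_{g_m}(t)=u_f(t)$ becomes $\int_s^t\varphi'K=0$. If $m=t$, this makes $\varphi$ constant and there is nothing to prove. Otherwise

$$\int_s^\infty(e^x-\nu)g_m=\int_s^t\varphi'H\le\frac{H(m)}{K(m)}\int_s^t\varphi'K=0,$$

which is the required inequality.

It remains to bound $\alpha$ and $\beta$ for $g_m$. Let $\ell=m-s$ and $r=t-m$. Then $u(m)-u(s)=\ell$. Raising the slope of $\log g_m$ on $(m,t)$ to $-1$ can only increase $u(t)$, so

$$e^{u(t)-u(m)}\le\frac{1+(1+\sigma)r}{1+\sigma(1-e^{-r})}\le1+r,$$

where the last step uses $(1+r)e^{-r}\le1$. Thus $\alpha\le\ell+\log(1+r)$, and by reflection $\beta\le r+\log(1+\ell)$. □

The next two lemmas show that these restrictions are complete. We write $a^-=\max(-a,0)$.

**Lemma 6.** *Fix $s<t$ and real numbers $a,b,c$.*

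1. *If $a,b>0$ and $d<U(a,b)$, some positive log-concave profile has $\alpha<a$, $\beta<b$ and $\gamma>c$.*
2. *If $L(-a,-b)<d<-c$ and $a^-+b^-<-c$, some positive log-concave profile has $\alpha>-a$, $\beta>-b$ and $\gamma<-c$.*

*Proof.* (1) By reflection, assume $a\le b$. There is $a'\in(0,d/2]$ with $a'<a$ and $\Psi(d,a')<b$: take $a'=d/2$ if $d/2<a$, and otherwise take $a'$ just below $a$. Let $\theta=1-a'/d$, and let $f=e^{-\theta x}$ on $[s-R,t+1/R]$ and zero elsewhere. With $k$ as in Lemma 4, as $R\to\infty$ we have

$$\alpha=k(R+d)-k(R)\to a',\qquad\beta\to d-k(d)=\Psi(d,a'),\qquad\gamma\to\infty.$$

Fix a large $R$. Attaching sufficiently steep exponential tails makes $f$ positive while preserving log-concavity and the three strict inequalities.

(2) Choose $\ell,r>0$ with $\ell+r=d$ such that $\ell+\log(1+r)>a^-$ and $r+\log(1+\ell)>b^-$. The two left sides sum to more than $d$. We can therefore choose $a',b'$ with

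$$a^-<a'<\ell+\log(1+r),\qquad b^-<b'<r+\log(1+\ell),\qquad d<a'+b'<-c.$$

For $(\theta_1,\theta_2)\in[0,1]^2$, define

$$\bar\alpha=(1-\theta_1)\ell+\log\Big(1+(1-\theta_1)\int_0^re^{(1-\theta_2)x}dx\Big),$$

$$\bar\beta=\theta_2r+\log\Big(1+\theta_2\int_0^\ell e^{\theta_1x}dx\Big).$$

The function $\bar\alpha-a'$ is positive on the side $\theta_1=0$ and negative on the side $\theta_1=1$. The function $\bar\beta-b'$ is negative on $\theta_2=0$ and positive on $\theta_2=1$. The Poincaré–Miranda theorem states that two continuous functions on a square with these boundary signs have a common zero. Fix such a zero, which is necessarily interior. If $\theta_1\ge\theta_2$, then

$$\bar\alpha+\bar\beta\le(1-\theta_1)\ell+(1-\theta_2)r+\theta_2r+\theta_1\ell=d,$$

a contradiction. So $\theta_1<\theta_2$.

Translate so that $s=-\ell$ and $t=r$. Let $f=e^{-\theta_1x-\eta x^2}$ for $x<0$ and $f=e^{-\theta_2x-\eta x^2}$ for $x\ge0$. For $\eta>0$ this is a positive log-concave profile. As $\eta\downarrow0$, the cells $TN$ and $TP$ diverge while $FN$ and $FP$ converge. Evaluating their limits gives $(\alpha,\beta,\gamma)\to(a',b',a'+b')$, so a small $\eta$ suffices. □

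**Lemma 7.** *Let $f$ be a positive profile with*

$$u_f(\tau_P)-u_f(\tau_Q)<a,\qquad v_f(\tau_P)-v_f(\tau_Q)<b,\qquad w_f(\tau_P)-w_f(\tau_Q)>c.$$

*Then there are positive profiles $p\succeq f\succeq q$ whose disparities at $\tau_P,\tau_Q$ are exactly $(a,b,c)$.*

*Proof.* For large $R$, let $p=f\cdot(1+C\,\mathbf 1_{x\ge R})$ and $q=f\cdot(1+C'\,\mathbf 1_{x<-R})$. Then $u_p(\tau_P)=u_f(\tau_P)$ and $v_q(\tau_Q)=v_f(\tau_Q)$. With $V=e^{v_f(\tau_Q)+b}$, the second disparity equals $b$ when

$$C\,\big(TP_f(R)-V\,FP_f(R)\big)=V\,FP_f(\tau_P)-TP_f(\tau_P).$$

The right side is a positive constant, and $TP_f(R)\ge e^RFP_f(R)$. So there is a solution $C>0$, and the added false positive mass $C\,FP_f(R)$ tends to zero as $R\to\infty$. By reflection, some $C'>0$ makes the first disparity equal to $a$ while adding vanishing false negative mass.

For large $R$ the third disparity therefore still exceeds $c$. Multiplying $p$ on $[\tau_P,\infty)$ by a suitable constant greater than $1$ lowers it to $c$ and leaves the other two unchanged. □

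Combining the lemmas gives our main result.

**Theorem 1.** *Let $(p,q)$ be a regular pair with threshold gap $\Delta$ and disparities $(a,b,c)$.*

1. *If $\Delta>0$, then $a,b>0$ and $\Delta\le U(a,b)$.*
2. *If $\Delta=0$, then $a,b\ge0\ge c$.*
3. *If $\Delta<0$, then $c\le\Delta\le-L(-a,-b)$ and $a^-+b^-\le-c$.*

*Conversely, suppose real numbers $\Delta,a,b,c$ satisfy the conclusion of the applicable case with strict inequalities. Then they are the gap and disparities of some regular pair.*

*Proof.* Let $p\succeq f\succeq q$ with $f$ positive and log-concave. Lemma 1 gives

$$a\ge u_f(\tau_P)-u_f(\tau_Q),\qquad b\ge v_f(\tau_P)-v_f(\tau_Q),\qquad c\le w_f(\tau_P)-w_f(\tau_Q).$$

This proves (2). If $\Delta\ne0$, let $s<t$ be the two thresholds, so $d=|\Delta|$. For $\Delta>0$ we obtain $a\ge\alpha>0$ and $b\ge\beta>0$, and (1) follows from Lemma 4. For $\Delta<0$ we obtain $\alpha\ge a^-$, $\beta\ge b^-$ and $\gamma\le-c$, and (3) follows from Lemmas 3 and 5.

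For the converse, apply Lemma 7. Use the profile from Lemma 6(1) if $\Delta>0$, the profile from Lemma 6(2) if $\Delta<0$, and any positive log-concave profile if $\Delta=0$. □

In particular, $|\Delta|\le\max(2a,2b,-c)$. Neither assumption gives such a bound on its own.

*Without log-concavity*, every $\Delta$ is compatible with any $a,b>0>c$. To see this, apply Lemma 7 to a positive profile with very little mass between the thresholds.

*Without the MLRP*, every $\Delta$ is compatible with identical confusion matrices and two log-concave profiles. Fix a threshold $\tau$ and a large $R$. For $\theta\in(0,1)$, restrict $e^{-\theta x}$ to the interval that gives $u(\tau)=-R$ and $v(\tau)=R$. As $R\to\infty$, we have $w(\tau)\to\tau+\log(\theta/(1-\theta))$. By continuity, for all large $R$ some $\theta$ gives $w(\tau)=0$. The triple $(u,v,w)=(-R,R,0)$ determines the normalized confusion matrix, and for large $R$ it arises at both of any two given thresholds.

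We now suppose that outcomes are seen only after positive decisions, as in lending and police searches. Outcome rates are then unknown, so we call the groups $A$ and $B$ and allow either to dominate.

**Definition 5.** Each group $G$ has observed proportions $PN_G+FP_G+TP_G=1$. Let $\rho_{PN},\rho_{FP},\rho_{TP}$ be the ratios of the proportions in $A$ to those in $B$. When $\rho_{FP}>\max(\rho_{PN},\rho_{TP})$, define the positive numbers

$$\delta=\log\frac{\rho_{FP}}{\rho_{TP}},\qquad\kappa=-\log\Big(\frac{PN_A}{\rho_{FP}}+FP_B+TP_B\Big).$$

Let $\varepsilon^*$ be the infimum of $\log X$ over all $\lambda>1$ and $0\le Y<X$ satisfying

$$X^\lambda-Y^\lambda=e^\delta\,(X^{\lambda-1}-Y^{\lambda-1}),\tag{iii}$$

$$\frac{PN_A}{\rho_{FP}}(X^\lambda-Y^\lambda)+FP_B\,X^\lambda+TP_B\,X^{\lambda-1}\ge1.\tag{iv}$$

**Lemma 8.** *We have $\dfrac{\kappa}{1+\kappa}(1-e^{-\delta})\le\varepsilon^*\le\delta$.*

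*Proof.* For the upper bound, take $X=e^\delta$, $Y=0$ and $\lambda$ large.

For the lower bound, take any feasible triple and put $\varepsilon=\log X$. Condition (iv) forces $X>1$, and then $\lambda\varepsilon\ge\kappa$. Condition (iii) gives $X\le e^\delta$, and Cauchy's mean value theorem gives $e^\delta\le X\lambda/(\lambda-1)$. Therefore

$$\frac\varepsilon\kappa\ge\frac1\lambda\ge1-e^{\varepsilon-\delta}\ge1-e^{-\delta}-\varepsilon,$$

where the last step uses $0<\varepsilon\le\delta$. Rearranging proves the bound. □

**Theorem 2.** *Let groups $A$ and $B$ have profiles with $f_A\succeq f_B$ or $f_B\succeq f_A$.*

1. *If $\rho_{FP}>\max(\rho_{PN},\rho_{TP})$, then $\tau_A<\tau_B$.*
2. *If in addition $f_B$ is log-concave, then $\tau_B-\tau_A\ge\varepsilon^*>0$. For any such observed proportions, no larger lower bound is valid, even if both profiles are log-concave.*
3. *If $\rho_{FP}$ lies strictly between $\rho_{PN}$ and $\rho_{TP}$, then the observed proportions arise from a common threshold and two log-concave profiles satisfying the MLRP.*

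*Proof.* Write $v_G=\log(TP_G/FP_G)$, so that $\delta=v_B-v_A$ in parts (1) and (2).

(1) Suppose $\tau_A\ge\tau_B$. If $f_A\succeq f_B$, then $v_A\ge v_{f_A}(\tau_B)\ge v_B$, contradicting $\rho_{FP}>\rho_{TP}$. If $f_B\succeq f_A$, then Lemma 1 gives

$$PN_B\,FP_A\le PN_B\,FP_{f_A}(\tau_B)\le PN_{f_A}(\tau_B)\,FP_B\le PN_A\,FP_B,$$

contradicting $\rho_{FP}>\rho_{PN}$.

(2) Let $\varepsilon=\tau_B-\tau_A>0$. If $f_A\succeq f_B$, Lemmas 1 and 3 give $v_A\ge v_{f_B}(\tau_A)\ge v_B-\varepsilon$, so $\varepsilon\ge\delta$. By Lemma 8, it remains to treat the case $f_B\succeq f_A$ with $\varepsilon<\delta$.

Define $\lambda>1$ and $g$ by

$$\frac{\lambda}{\lambda-1}=e^{v_B-\tau_B},\qquad g(x)=\lambda\,FP_B\,e^{-\lambda(x-\tau_B)}.\tag{v}$$

Then $f_B$ and $g$ satisfy the hypothesis of Lemma 2 on $[\tau_B,\infty)$. Since $\tau_A<v_A<v_B-\varepsilon=v_g(\tau_A)$, there is a finite $z>v_A$ such that the $g$-weighted average of $e^x$ on $[\tau_A,z]$ is $e^{v_A}$. Put $X=e^\varepsilon$ and $Y=e^{\tau_B-z}$. The choice of $z$ is exactly (iii), and

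$$I:=\int_{\tau_A}^zg=FP_B\,(X^\lambda-Y^\lambda).$$

Let $\phi(x)=\max(e^z-e^x,0)$, a convex function of $e^x$. Subtract the affine function of $e^x$ that agrees with $\phi$ at the points $x_1,x_2$ of Lemma 2. The product of the result with $f_B-g$ is nonpositive almost everywhere, so $\int_{\tau_B}^\infty\phi f_B\le\int_{\tau_B}^\infty\phi g$. Also $f_B\le g$ below $\tau_B$. Hence

$$\int_{\tau_A}^\infty\phi f_B\le\int_{\tau_A}^\infty\phi g=I\,(e^z-e^{v_A}).$$

Let $n=PN_{f_B}(\tau_A)$. Integrating the MLRP inequality against $1+e^{x_0}$ over $x_0<\tau_A$ gives $nf_A\le PN_Af_B$ on $[\tau_A,\infty)$. Therefore

$$n\,FP_A\,(e^z-e^{v_A})=n\int_{\tau_A}^\infty(e^z-e^x)f_A\le PN_A\int_{\tau_A}^\infty\phi f_B\le PN_A\,I\,(e^z-e^{v_A}),$$

so $n\le PN_A\,I/FP_A$. On the other hand,

$$n\ge1-\int_{\tau_A}^\infty(1+e^x)g=1-FP_B\,X^\lambda-TP_B\,X^{\lambda-1}.$$

Together these give (iv), so $\varepsilon\ge\varepsilon^*$.

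For sharpness, start from any feasible $(\lambda,X,Y)$. Define $\tau_B$ and $g$ by (v). Put $\tau_A=\tau_B-\log X$ and $z=\tau_B-\log Y$, with $z=\infty$ if $Y=0$, and let $I=\int_{\tau_A}^zg$. Choose $y_B<\tau_B$ and $y_A<\tau_A$ so that

$$\int_{y_B}^\infty(1+e^x)g=1,\qquad\int_{y_A}^{\tau_A}(1+e^x)g=\frac{PN_A\,I}{FP_A}.$$

Let $f_B=g\,\mathbf 1_{[y_B,\infty)}$ and $f_A=(FP_A/I)\,g\,\mathbf 1_{[y_A,z]}$. Both are log-concave, and by (iii) they reproduce all six observed proportions. Condition (iv) says that $y_A\le y_B$, so $f_B\succeq f_A$. The gap is $\log X$.

(3) Exchanging the groups if necessary, assume $\rho_{PN}<\rho_{FP}<\rho_{TP}$. Take a common threshold $\tau<\min(v_A,v_B)$. Give group $G$ the profile $e^{-x/2}$ on $[y_G,z_G]$, where $z_G=2v_G-\tau$. This reproduces $v_G$, and $z_A>z_B$. To reproduce $PN_G/FP_G$, choose $y_G$ so that

$$\int_{y_G}^\tau(1+e^x)e^{-x/2}\,dx=\frac{PN_G}{FP_G}\cdot2e^{-\tau/2}(1-e^{\tau-v_G}).$$

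Since $PN_A/FP_A<PN_B/FP_B$, we have $y_A>y_B$ for sufficiently negative $\tau$. Then $f_A\succeq f_B$, and normalizing gives the observed proportions. □

The robust outcome test rejects when $A$ has the higher decision rate and the lower success rate. These conditions imply $\rho_{FP}>\rho_{TP}$ and $\rho_{FP}>1>\rho_{PN}$, so part (1) contains it.

The containment is strict. Suppose $A$ is searched at rate $10\%$ with success rate $20\%$, and $B$ at rate $11\%$ with success rate $40\%$. The robust outcome test is inconclusive, but $(\rho_{PN},\rho_{FP},\rho_{TP})\approx(1.01,1.21,0.45)$, so $\tau_A<\tau_B$.

## 3 COMPAS and Traffic Stop Analysis

Larson et al. (2016) report the following counts for COMPAS, with medium and high scores treated as positive decisions.

| | $TN$ | $FN$ | $FP$ | $TP$ |
|---|---|---|---|---|
| Black defendants ($P$) | 990 | 532 | 805 | 1369 |
| White defendants ($Q$) | 1139 | 461 | 349 | 505 |

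We regard the cutoff as a threshold on an underlying continuous score, assume regularity, and ignore sampling error. The disparities are $a=0.283$, $b=0.162$ and $c=-0.693$. Their signs are those that a common threshold would produce, and Theorem 1 gives

$$-0.693\le\Delta\le0.557.$$

The odds of recidivism for a marginal Black defendant are thus between $0.50$ and $1.75$ times those for a marginal White defendant. This does not assume that COMPAS is calibrated across the groups. The inequalities $u<\tau<v$ alone give only $-0.99<\Delta<1.44$. That elementary interval grows without bound as predictive values approach one, while the interval of Theorem 1 depends only on the disparities.

The theorem also describes the effect of equalizing error rates. If threshold rules equalize both the false positive and false negative rates, then $a=b=c=\log\Omega$, where $\Omega>1$ is the odds ratio of the outcome rates. Cases (2) and (3) are excluded, so

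$$0<\Delta\le2\log\Omega.$$

For an example with unobserved false negatives, Simoiu et al. (2017) report North Carolina search rates of $4.1\%$ for Hispanic drivers ($A$) and $3.1\%$ for White drivers ($B$). The success rates are $19\%$ and $32\%$. These figures pool many departments, so one threshold per group is only an illustration. Here $\delta=0.70$ and $\kappa=0.45$, and Lemma 8 gives a gap of at least $0.15$. Numerical minimization in Definition 5 gives $\varepsilon^*\approx0.32$, near $\lambda=1.7$. Under the assumptions of Theorem 2, the odds of carrying contraband needed to trigger a search are at least about $1.37$ times as high for White drivers.

## 4 Conclusion

Infra-marginality moves different fairness metrics in opposite directions. For regular pairs, the metrics together therefore confine the threshold gap to an explicit interval. A disparity in the direction predicted by Camp (2025) is not evidence of a double standard, but its size limits how large a double standard can be. A reversed disparity in either predictive value establishes a gap at least as large as the reversal.

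The endpoints of this interval are monotone in $a,b,c$, each of which is the log odds ratio of a $2\times2$ table. Simultaneous confidence limits for these three numbers thus give a confidence interval for $\Delta$. Misspecification can be handled in the same way: if each profile is pointwise within a factor $e^{\pm\eta}$ of the corresponding member of a regular pair, each disparity changes by at most $4\eta$.

Three limitations remain. First, Theorem 1 is exact given the three disparities, and the eight individual counts may support a narrower interval. Second, we treat threshold rules only, whereas Gaebler & Goel (2025) also cover certain randomized decisions. Third, when scores are unobserved, the distributional assumptions cannot be verified from confusion matrices and need support from the application.
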